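# Spherical k-means Seeding with Ratio Three in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Markov chain seeding of (Pratap et al., 2018) for *Spherical k-means* makes one pass over $n$ vectors in $\mathbb R^d$. For fixed $\epsilon$ it takes time $O(nd+k^2d\log k)$, and its expected cost is at most $O(\log k)$ times the optimum plus $\epsilon$ times the angular variance. We improve the ratio, the additive error and the time together. For every fixed $\epsilon$, our algorithm makes one pass and takes expected time $O(nd+k^{3/2}d)$. Its ratio is $3+\epsilon$, and its additive error is $\epsilon k^{-\gamma}$ times the angular variance, where $\gamma=\gamma(\epsilon)>0$. The same result holds for Euclidean k-means. There the best published ratio, $3+\ln 2+\epsilon$, has no additive error but needs polynomial time with an exponent that depends on $\epsilon$.

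**Keywords:** Spherical k-means; Seeding; Markov chain; Near neighbour search; LP rounding.

## 1. Introduction

*Spherical k-means* asks for $k$ unit vectors that represent a given set of unit vectors well under cosine similarity. The standard heuristic, SPKM (Dhillon and Modha, 2001), chooses $k$ seeds and then improves them by local iterations. These iterations never increase the cost, so a guarantee for the seeds is also a guarantee for the final clustering.

### 1.1. Initial seeding for the Spherical k-means problem

(Endo and Miyamoto, 2015) adapted k-means++ (Arthur and Vassilvitskii, 2007) to the sphere and obtained ratio $O(\log k)$ with $k$ passes. Following (Bachem et al., 2016), the SPKM-MCMC algorithm of (Pratap et al., 2018) needs one pass and time $O(nd+\frac1\epsilon k^2d\log\frac k\epsilon)$. Its guarantee is
$$\mathbb E[\Phi_{\mathbf C}(\mathcal X)]\le 4(\log k+2)\,\Phi_{\rm OPT}(\mathcal X)+\epsilon\,{\rm AV}(\mathcal X),\tag{1}$$
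where $\Phi$ is the clustering cost and the angular variance ${\rm AV}$ is the optimal cost with one center.

Later work, mostly on Euclidean k-means, improves either the speed or the ratio. Rejection sampling accelerates k-means++ but keeps a logarithmic ratio (Cohen-Addad et al., 2020; Shah et al., 2025). (Jiang et al., 2025), improving on (Dupré la Tour and Saulpic, 2024), obtain ratio $O(c)$ with a time bound that grows as $n^{1+1/c}$, up to logarithmic factors.

The smallest ratios come from much slower algorithms. (Byrka et al., 2026) obtain $4+\epsilon$, and $11/3$ if the number of centers is $k$ only in expectation. (Anand et al., 2026) obtain $3+\ln2+\epsilon\approx3.694$. Both work with a list of candidate centers, and the standard list has polynomial size with an exponent that grows with $1/\epsilon$.

### 1.2. Our contribution

Our result rests on two ingredients.

- We construct, in subquadratic time, a *sparse* instance with only slightly more than $k$ candidate centers. It need not contain a good center for every optimal cluster. We show that the points for which it fails are served well enough by $o(k)$ extra centers. The losses from this step and from rounding combine as a maximum, not as a product.
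- We round a fractional solution of this instance with ratio 3, using a Markov chain whose steps are local. The chain and its potential are adapted from (Byrka et al., 2026). Their deletion rule ignores the data points. Ours is chosen for them, and is analysed by a fixed point argument.

**Theorem 1** *For every $\epsilon\in(0,1)$ there is $\gamma>0$ with the following property. Given a set $\mathcal X$ of $n$ unit vectors in $\mathbb R^d$ and a positive integer $k$, Algorithm 1 outputs a set $\mathbf C$ of at most $k$ unit vectors with*
$$\mathbb E[\Phi_{\mathbf C}(\mathcal X)]\le(3+\epsilon)\,\Phi_{\rm OPT}(\mathcal X)+\epsilon k^{-\gamma}\,{\rm AV}(\mathcal X).$$
*It makes one pass over $\mathcal X$, and its expected seeding time is $O(nd+k^{3/2}d)$. The hidden constant depends only on $\epsilon$.*

**Remark 1** Since $\Phi_{\rm OPT}\le{\rm AV}$, using $\epsilon/2$ gives the bound $3\Phi_{\rm OPT}+\epsilon\,{\rm AV}$. Thus the factor $4(\log k+2)$ in (1) becomes 3, while $k^2\log k$ in the time becomes $k^{3/2}$. On inputs with ${\rm AV}\le k^\gamma\Phi_{\rm OPT}$, the theorem gives a purely multiplicative ratio $3+2\epsilon$.

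**Remark 2** As in SPKM-MCMC, the pass computes a sampling distribution, and sampled vectors are fetched by random access. Arithmetic operations have unit cost. Our seeds are normalized sums of a constant number of data points.

**Remark 3** The improvement is for fixed $\epsilon$. Our hidden constant is very large and $\gamma$ is very small, whereas the time of SPKM-MCMC is nearly linear in $1/\epsilon$.

### 1.3. Comparison of k-means and Spherical k-means

For unit vectors, $\|x-z\|^2=2(1-\langle x,z\rangle)$. The two problems differ because spherical centers must have unit norm, and this can raise the optimum by a factor of up to two. Normalizing the output of a k-means algorithm therefore need not preserve its ratio. We work on the sphere directly, and the same proof covers the unconstrained problem.

**Theorem 2** *Theorem 1 also holds for arbitrary points and centers in $\mathbb R^d$, with $\Phi$ the sum of squared distances and ${\rm AV}$ replaced by the optimal 1-means cost.*

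**Organization of the paper:** Section 2 fixes notation and collects tools. Section 3 gives the algorithm and proves Theorem 1. Section 4 proves Theorem 2, and Section 5 concludes.

## 2. Background

We write $D(x,z)=\|x-z\|^2$, $D(x,\mathbf C)=\min_{z\in\mathbf C}D(x,z)$ and $u_+=\max(u,0)$. The *Fisher-mean* of a tuple of unit vectors is their normalized sum. If the sum is zero, we take the first vector of the tuple.

### 2.1. Spherical k-means clustering

The cost of a set $\mathbf C$ of unit vectors is
$$\Phi_{\mathbf C}(\mathcal X)=\sum_{x\in\mathcal X}\min_{z\in\mathbf C}(1-\langle x,z\rangle)=\tfrac12\sum_{x\in\mathcal X}D(x,\mathbf C).$$
Let $\mathbf C^*$ be an optimal set of $k$ centers, of cost $\Phi_{\rm OPT}$. If $\bar x$ is the mean of $\mathcal X$, then ${\rm AV}(\mathcal X)=n(1-\|\bar x\|)$.

### 2.2. The extended dissimilarity measure

Bound (1) is stated for the dissimilarity $\frac32-\langle x,z\rangle$, which adds $n/2$ to every cost. Adding the same nonnegative amount to $\Phi_{\mathbf C}$ and $\Phi_{\rm OPT}$ preserves the inequality in Theorem 1. Hence our statement implies the one for the extended measure.

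### 2.3. Near neighbours and small tuples

**Theorem 3 (Andoni and Razenshteyn, 2015)** *Fix $c>1$ and let $\sigma=1/(2c^2-1)$. For $m$ points in $\mathbb R^d$ and a radius $R$, there is a data structure with expected construction time $O(dm^{1+\sigma+o(1)})$ and expected query time $O(dm^{\sigma+o(1)})$. If some point is within distance $R$ of the query, then with constant probability it returns a point within distance $cR$.*

For a set $A$ of unit vectors with weights $w_x>0$, put
$$S(A)=\min_{\|z\|=1}\sum_{x\in A}w_xD(x,z).$$
If $A$ has total weight $W$ and its weighted mean $\mu$ has norm $r$, then $S(A)=2W(1-r)$. The following is a spherical form of the sampling lemma of (Inaba et al., 1994).

**Lemma 4** *For $t\ge4$, the Fisher-mean $z$ of some $t$-tuple from $A$, with repetitions allowed, satisfies $\sum_{x\in A}w_xD(x,z)\le(1+4/\sqrt t)S(A)$.*

**Proof** We need $r-\langle\mu,z\rangle\le4(1-r)/\sqrt t$. The left side is at most $2r$, which suffices if $r\le1/\sqrt t$. Otherwise draw $t$ points independently in proportion to their weights, and let $\hat\mu$ be their mean. Then
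$$\|rz-\mu\|\le\bigl|r-\|\hat\mu\|\bigr|+\|\hat\mu-\mu\|\le2\|\hat\mu-\mu\|.$$
Therefore
$$\mathbb E[r-\langle\mu,z\rangle]=\frac{\mathbb E\|rz-\mu\|^2}{2r}\le\frac{2(1-r^2)}{tr}\le\frac{4(1-r)}{\sqrt t}.\qquad\blacksquare$$

## 3. Our results: seeding via a sparse instance and a Markov chain

Let $\delta\le1/10$ be a small absolute constant times $\epsilon$. We fix $\gamma$ at the end, in terms of $\delta$. Set
$$t=\lceil16/\delta^2\rceil,\qquad\eta=\delta k^{-\gamma},\qquad N=\lceil a_0tk\eta^{-2}\ln(tk/\eta)\rceil.$$
The absolute constant $a_0$ is large enough that
$$(N+1)^{tk}e^{-\eta^2N/512}\le\eta\quad\text{and}\quad32tk\le\eta N.\tag{2}$$
Also set
$$L=\Bigl\lceil\frac N{\eta^2k}\Bigr\rceil,\qquad\Gamma=\Bigl(1+L+\Bigl\lceil\frac{NL}{\eta k}\Bigr\rceil\Bigr)^t,\qquad\Delta=\Bigl\lceil\frac{\Gamma^{t+1}}\eta\Bigr\rceil.$$
Call a quantity *moderate* if it is $O_{\delta,\gamma}(k^{a\gamma})$ for some $a$ depending on $\delta$ alone. The quantities $1/\eta$, $\log N$, $N/k$, $L$, $\Gamma$ and $\Delta$ are moderate. In cost bounds, $O(\cdot)$ hides only absolute constants.

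> **Algorithm 1: Seeding for Spherical k-means.**
>
> **Input:** Data set $\mathcal X$, number of clusters $k$, accuracy $\epsilon$.
>
> 1. Pick $o\in\mathcal X$ uniformly, and draw a weighted sample $P$ of size $N$ (Section 3.1).
> 2. If $\Gamma^2\Delta>\eta^2k$, search $P$ exhaustively and stop (Section 3.5). This happens only for bounded $k$.
> 3. Build a set $O_0$ of extra centers and a graph $H$ on $P$ (Section 3.2).
> 4. Form candidate centers from the balls of $H$, and compute a fractional solution (Section 3.3).
> 5. Round it to a set $O$ with the Markov chain (Section 3.4).
> 6. Output $o$ and a uniformly random $(k-1)$-subset of $(O_0\cup O)\setminus\{o\}$, or all of that set if it is smaller.

**Intuition:** Each sample point looks at a short list of approximate nearest neighbours. If the lists connect most of an optimal cluster, we can find a nearly optimal center for it, and rounding loses a factor 3. If a point does not see the rest of its cluster, its list is full of other points that are nearly as close. A small random set of centers then hits the list. In this case we lose a factor 2 for using a data point as a center and a factor $3/2$ for the approximate search, which again gives 3. Theorem 3 with $c^2=3/2$ yields the exponent $3/2$.

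### 3.1. Sampling

Let $V=\sum_{x\in\mathcal X}D(x,o)$. Then
$$\mathbb E[V]=2n(1-\|\bar x\|^2)\le4\,{\rm AV}(\mathcal X).\tag{3}$$
If $V=0$ we output $o$. From now on we condition on $o$ and assume $V>0$.

Let $w_x=1/(D(x,o)+V/n)$. Draw $N$ independent points from the distribution $q(x)=1/(2Vw_x)$. This is the proposal distribution of (Bachem et al., 2016), used here in the manner of a lightweight coreset (Bachem et al., 2018). Repeated draws count as distinct elements of the sample $P$. Define
$$\widehat\Phi(\mathbf C)=\sum_{x\in P}w_xD(x,\mathbf C).$$
We will use
$$w_xD(x,o)\le1,\qquad w_x\le n/V,\qquad\mathbb E[\widehat\Phi(\mathbf C^*)]=\frac NV\Phi_{\rm OPT}.\tag{4}$$
Call $\mathbf C$ *admissible* if $|\mathbf C|\le k$, each center is $o$ or the Fisher-mean of a $t$-tuple from $P$, and $D(o,\mathbf C)\le16V/n$.

**Lemma 5** *If $\mathbf C$ is always admissible, however it depends on $P$, then*
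$$\mathbb E[\Phi_{\mathbf C}(\mathcal X)]\le\frac VN\,\mathbb E[\widehat\Phi(\mathbf C)]+O(\eta)V.$$

**Proof** We use the standard sample compression argument. For admissible $\mathbf C$ and every $x\in\mathcal X$,
$$w_xD(x,\mathbf C)\le w_x\bigl(2D(x,o)+32V/n\bigr)\le32.$$
The mean of this quantity under $q$ is $\Phi_{\mathbf C}/V$, so $\Phi_{\mathbf C}\le32V$.

There are at most $(N+1)^{tk}$ ways to describe $\mathbf C$ by sample indices. Fix one, and condition on the at most $tk$ draws it names. If the resulting set is admissible, Hoeffding's inequality for the other draws gives
$$\widehat\Phi(\mathbf C)\ge(N-tk)\Phi_{\mathbf C}/V-\eta N,$$
except with probability $e^{-\eta^2N/512}$. By (2), with probability at least $1-\eta$ all admissible sets satisfy $\Phi_{\mathbf C}/V\le\widehat\Phi(\mathbf C)/N+2\eta$. The remaining event contributes at most $32\eta V$. ∎

### 3.2. Extra centers and the neighbour graph

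Put $c^2=\frac32(1+\delta)$ and $\beta=\frac32(1+\delta)^2$. Place $P$ at the leaves of a balanced binary tree, and identify each node with its set of leaves. Consider the squared radii $(1+\delta)^\ell\eta V/n$ for $\ell=0,1,\dots$, up to the first that exceeds $4V$. All squared distances in $P$ are at most $4V$. For every node and radius, build $O(\log(N/\eta))$ independent copies of the structure of Theorem 3.

To *query* a node $Y$ with $x\in P$, ask all its structures and keep the closest answer. If there is no answer, take any point of $Y$. Consider the smallest squared radius that is at least $D(x,Y)$. A union bound over the pairs $(x,Y)$ shows that, with probability at least $1-\eta$, every query returns a point $z\in Y$ with
$$D(x,z)\le\beta D(x,Y)+2\eta V/n.\tag{5}$$

For each $x\in P$ we build a list $\Lambda(x)$ of $L$ distinct elements of $P$, one at a time. The elements not yet listed form a union of $O(L\log N)$ nodes. We query these nodes and append the closest answer.

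Call a point a *hub* if it lies in more than $NL/(\eta k)$ lists. There are at most $\eta k$ hubs. Let $O_0$ consist of $o$, the hubs, and $\lceil\eta k\rceil$ independent uniform elements of $P$. Define the *backup cost*
$$b_x=D\bigl(x,\{o\}\cup(O_0\cap\Lambda(x))\bigr).$$
Then $D(x,O_0)\le b_x$ and $w_xb_x\le1$.

The undirected graph $H$ joins $x$ to every $y\in\Lambda(x)\setminus\{x\}$ that is not a hub. Its degrees are at most $L+NL/(\eta k)$, so every ball of radius $t$ in $H$ has at most $\Gamma$ vertices. Call $x$ *regular* if
$$w_xb_x\le\beta w_xD(x,y)+2\eta\quad\text{for every }y\in P\setminus\{x\}\text{ not adjacent to }x.\tag{6}$$

**Lemma 6** *The expected number of irregular points is at most $2\eta N$.*

**Proof** The random elements of $O_0$ miss a given list with probability at most $e^{-L\eta k/N}\le e^{-1/\eta}\le\eta$. Suppose that (5) always holds and that some $z\in O_0$ lies in $\Lambda(x)$. Let $y\ne x$ be a non-neighbour of $x$.

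If $y\in\Lambda(x)$, then $y$ is a hub and $b_x\le D(x,y)$. Otherwise $y$ was unlisted when $z$ was appended, so $b_x\le D(x,z)\le\beta D(x,y)+2\eta V/n$. In both cases (6) follows from (4). ∎

### 3.3. A sparse fractional solution

A *candidate* $i$ consists of a vertex $v$ and a $t$-tuple from the ball of radius $t$ around $v$ in $H$. Its location $z_i$ is the Fisher-mean of the tuple, and it is *available* to the points of that ball. There are at most $N\Gamma^t$ candidates. Each is available to at most $\Gamma$ points, and each point has at most $\Gamma^{t+1}$ available candidates.

For a nonnegative vector $\mathbf y$ indexed by candidates, let
$$f_x(\mathbf y)=\min\Bigl\{\Bigl(1-\sum_iu_i\Bigr)b_x+3\sum_iu_iD(x,z_i)\ :\ 0\le u_i\le y_i,\ \sum_iu_i\le1\Bigr\},$$
where $i$ ranges over the candidates available to $x$. Put $\Psi(\mathbf y)=\sum_{x\in P}w_xf_x(\mathbf y)$. The factor 3 multiplies the candidate costs but not the backup costs.

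**Lemma 7** *Let $I$ be the number of irregular points. Some 0/1 vector $\mathbf y^*$ with at most $k$ ones satisfies*
$$\Psi(\mathbf y^*)\le(3+O(\delta))\,\widehat\Phi(\mathbf C^*)+2\eta N+I.$$

**Proof** Each irregular point pays at most $w_xb_x\le1$. Partition the regular points by their nearest center in $\mathbf C^*$. For each nonempty class $Q$, we find one candidate with which $Q$ pays at most $(3+O(\delta))S(Q)+2\eta|Q|$. This proves the lemma.

Let $W$ be the weight of $Q$, and call $\pi_x=w_x/W$ the *mass* of $x$. A point is *heavy* if its closed neighbourhood in the induced graph $H[Q]$ has mass at least $\delta^2$. Keep the edges of $H[Q]$ that have a heavy endpoint, and call the resulting components *parts*.

Consider a shortest path $v_0,\dots,v_\ell$ within a part. Each pair $v_{4a},v_{4a+1}$ contains a heavy point. Points chosen from different pairs are at distance at least 3, so their closed neighbourhoods are disjoint. Hence $\ell\le4/\delta^2\le t$.

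By Lemma 4, each part $A$ therefore has a candidate, available to all of $A$, with which $Q$ pays at most
$${\rm val}(A)=3(1+\delta)S(A)+\sum_{x\in Q\setminus A}w_xb_x.$$
Averaging (6) over a nonempty set $Y\subseteq Q\setminus\{x\}$ of non-neighbours of $x$ gives
$$w_xb_x\le\frac\beta{\pi(Y)}\sum_{y\in Y}w_x\pi_yD(x,y)+2\eta.\tag{7}$$
Put $\lambda=(1+\delta)^2/(1-\delta)=1+O(\delta)$, so that $\beta/(1-\delta)=3\lambda/2$.

*Case 1: some part $A$ has mass greater than $1-\delta$.* Every $x\in Q\setminus A$ has a closed neighbourhood in $H[Q]$ of mass less than $\delta$. Indeed, either $x$ is not heavy, or this neighbourhood lies in its own part. Let $z$ attain $S(Q)$. Apply (7) to all non-neighbours of $x$ in $Q$, and use $D(x,y)\le2D(x,z)+2D(y,z)$. This gives
$$w_xb_x\le3\lambda\bigl(w_xD(x,z)+\pi_xS(Q)\bigr)+2\eta.$$
Since $S(A)\le\sum_{x\in A}w_xD(x,z)$, we obtain ${\rm val}(A)\le3\lambda(1+\delta)S(Q)+2\eta|Q|$.

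*Case 2: every part has mass at most $1-\delta$.* For $x$ in a part $A$, the non-neighbours of $x$ in $Q\setminus A$ have mass at least
$$1-\pi(A)-\delta^2\ge(1-\delta)(1-\pi(A)).$$
Choose a part at random with probability equal to its mass. The point $x\in A$ is left out with probability $1-\pi(A)$. By (7),
$$\mathbb E[{\rm val}]\le3\lambda\Bigl[\sum_A\pi(A)S(A)+\frac12\sum_{\substack{(x,y)\text{ in}\\\text{different parts}}}w_x\pi_yD(x,y)\Bigr]+2\eta|Q|.$$
Let $r_A$ and $r$ be the norms of the weighted means of $A$ and $Q$. Then
$$S(A)=2W\pi(A)(1-r_A),\qquad\frac12\sum_{x,y\in A}w_x\pi_yD(x,y)=W\pi(A)^2(1-r_A^2),$$
and the same identities hold for $Q$. So the bracket equals
$$W\Bigl[1-r^2+\sum_A\pi(A)^2(1-r_A)^2\Bigr].$$
The triangle inequality gives $\sum_A\pi(A)(1-r_A)\le1-r$. Thus the bracket is at most $W[1-r^2+(1-r)^2]=S(Q)$. Some part is at least as good as the average. ∎

**Computing the solution.** By linear programming duality,
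$$f_x(\mathbf y)=\max_{0\le v\le b_x}\Bigl[v-\sum_iy_i\bigl(v-3D(x,z_i)\bigr)_+\Bigr].$$
So $\Psi$ is convex, and a subgradient is found by sorting the candidates of each point. Its coordinates have absolute value at most $\Gamma$, because $w_xb_x\le1$. Its norm is therefore at most $G=\sqrt{N\Gamma^{t+2}}$. Also $\|\mathbf y^*\|\le\sqrt N$.

Run $T=\lceil\Gamma^{t+2}/\eta^2\rceil$ steps of projected subgradient descent on $\{\mathbf y\ge0:\sum_iy_i\le k\}$, starting at $0$ with step size $\sqrt N/(G\sqrt T)$. By the standard analysis (Bubeck, 2015, Section 3.1), the average iterate has value at most
$$\Psi(\mathbf y^*)+G\sqrt{N/T}\le\Psi(\mathbf y^*)+\eta N.$$
Cap its coordinates at 1, which does not change $\Psi$, and round them down to multiples of $1/\Delta$. This raises each $w_xf_x$ by at most $\Gamma^{t+1}/\Delta\le\eta$. The resulting vector satisfies
$$\sum_iy_i\le k,\qquad\Psi(\mathbf y)\le\Psi(\mathbf y^*)+2\eta N.\tag{8}$$

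### 3.4. Rounding via a Markov chain

We begin with the geometric fact that determines the ratio. Suppose a center at the origin is to be removed, and each of its points proposes a replacement. Then one of the proposals is good for the whole group.

**Lemma 8** *Consider a finite nonempty family of pairs $(x,z_x)$ of vectors in $\mathbb R^d$, with weights $w_x>0$. Put*
$$B(x,z)=-\tfrac16\|x\|^2+\tfrac12\|x-z\|^2+\tfrac56\|z\|^2.$$
*Then $B\ge0$, and some $z^*$ among the $z_x$ satisfies*
$$\sum_xw_x\bigl(\|x-z^*\|^2-3\|x\|^2\bigr)_+\le\sum_xw_xB(x,z_x).$$

**Proof** Nonnegativity follows from $\|x\|^2\le2\|x-z\|^2+2\|z\|^2$. For $m\in\mathbb R^d$ define
$$M_x=\|x-m\|^2+\|z_x-m\|^2,\qquad\theta_x=1-\frac{\frac32\|x\|^2}{\max(M_x,\frac32\|x\|^2)},$$
with $\theta_x=1$ if $x=0$. Each $\theta_x$ is a continuous function of $m$ with values in $[0,1]$. The map
$$m\mapsto m+\frac{\sum_xw_x\theta_x(x-m)}{\sum_xw_x}$$
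sends the convex hull of the points $x$ into itself. By Brouwer's theorem we can fix $m$ with
$$\sum_xw_x\theta_x(x-m)=0.\tag{9}$$
Let $z^*$ be the $z_x$ nearest to $m$. Then $\|x-z^*\|^2\le2M_x$, so $(1-\theta_x)\|x-z^*\|^2\le3\|x\|^2$. Using (9) twice,
$$\sum_xw_x\bigl(\|x-z^*\|^2-3\|x\|^2\bigr)_+\le\sum_xw_x\theta_x\|x-z^*\|^2\le\sum_xw_x\theta_xM_x=\sum_xw_x\theta_xJ_x,$$
where $J_x=M_x+8\langle x-m,m\rangle$. It remains to prove $\theta J\le B$ for a single pair $(x,z)$ and an arbitrary $m$.

Put $p=\|x\|^2$, $s=\|x-z\|^2$, $r=\|z\|$, $\tau=\|6m-3x+z\|$ and $U=r^2+\tau^2$. Completing squares gives
$$J=2p+\frac s2+\frac{2r^2}3-\frac{\tau^2}6=B+\frac{13p-U}6,$$
$$2M=s+\|2m-x-z\|^2\le s+\frac{(\tau+4r)^2}9.$$
There is nothing to prove if $J\le B$ or $\theta=0$. Otherwise $p>0$, and we scale so that $p=1$. Then $U<13$, $\theta=1-3/(2M)$, and $(1-r)^2\le s\le(1+r)^2$.

The inequality $\theta J\le B$ is now equivalent to $(2M-3)(13-U)\le18B$. Put $R=9s+15r^2$, so that $18B=R-3$. Insert the bound on $2M$ and use $(\tau+4r)^2=U+15r^2+8r\tau$. It suffices to show
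$$E:=R(4-U)+(U+8r\tau-27)(13-U)+27\le0.$$
Write $v=13-U>0$.

*Case $U\le4$.* Here $R\le24r^2+18r+9\le30r^2+\frac{45}2$. Moreover,
$$30r^2(4-U)\le120-30r^2\tau^2,\qquad8r\tau v-30r^2\tau^2\le\tfrac8{15}v^2.$$
Hence
$$E\le147+\tfrac{45}2(v-9)+\tfrac8{15}v^2-(14+v)v=-\tfrac7{15}v^2+\tfrac{17}2v-\tfrac{111}2.$$
This is negative, since its discriminant is $72.25-103.6<0$.

*Case $4<U<13$.* Here $R\ge24r^2-18r+9\ge\frac{21}2r^2+3$. Hence
$$-\frac Ev\ge(g+h)r^2+g\tau^2-8r\tau,\qquad\text{where }g=\frac{24-U}U,\quad h=\frac{21(U-4)}{2v}.$$
This quadratic form in $(r,\tau)$ is nonnegative if $g(g+h)\ge16$. Indeed,
$$U^2v\,\bigl(g(g+h)-16\bigr)=\tfrac92U^3+147U^2-2208U+7488\ge165U^2-2208U+7488>0,$$
because $2208^2=4875264<4942080=4\cdot165\cdot7488$. ∎

**States of the chain.** Replace each candidate $i$ by $\Delta y_i$ *copies* located at $z_i$. From now on, $i$ and $j$ denote copies. A state consists of a set $F$ of live copies, a set $O$ of opened copies, and, for every $x\in P$, a backup cost $b_x$ and a set $F_x\subseteq F$. We maintain
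$$|F_x|\le\Delta,\qquad D(x,O_0\cup O)\le b_x,\qquad3D(x,z_i)\le b_x\ \text{ for }i\in F_x.\tag{10}$$
The *potential* is $\sum_xw_x\psi_x$, where
$$\psi_x=\Bigl(1-\frac{|F_x|}\Delta\Bigr)b_x+\frac3\Delta\sum_{i\in F_x}D(x,z_i).$$
Initially all copies are live and $O$ is empty. The set $F_x$ consists of the $\Delta$ nearest available copies with $3D(x,z_i)\le b_x$, or all of them if there are fewer. Thus the initial potential is $\Psi(\mathbf y)$.

**Deletion lists.** In the current state, define
$$\varphi(x,i,j)=\bigl(D(x,z_j)-3D(x,z_i)\bigr)_+,\qquad P_{i,\ell}=\{x:\ i\in F_x,\ |F_x|\ge\ell\}.$$
Each live copy $i$ has a list $K_i$ with first entry $K_i(1)=i$. For $\ell=2,3,\dots$, as long as $P_{i,\ell}$ is nonempty, let $K_i(\ell)$ minimize
$$\sum_{x\in P_{i,\ell}}w_x\varphi(x,i,j)$$
over the copies $j\in\bigcup_{x\in P_{i,\ell}}F_x$ not yet in $K_i$. Such a copy exists because $|F_x|\ge\ell$. Ties are broken by a fixed order. We have $1\le|K_i|\le\Delta$, and $|K_i|\ge|F_x|$ whenever $i\in F_x$.

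**Transitions.** While $F$ is nonempty, choose $(j,u)\in F\times\{1,\dots,\Delta\}$ uniformly.

- If $u=1$, open $j$ and delete every $i$ with $j\in K_i$. Every point $x$ for which $F_x$ contains a deleted copy replaces $b_x$ by $\min(b_x,D(x,z_j))$. If $j\in F_x$, it also empties $F_x$.
- If $u>|K_j|$, delete $j$ without opening it.
- Otherwise do nothing.

Afterwards each $F_x$ drops its deleted copies and those with $3D(x,z_i)>b_x$. This preserves (10).

**Lemma 9** *The chain stops after at most $k\Delta^2$ steps in expectation. At that time,*
$$\mathbb E[\widehat\Phi(O_0\cup O)]\le\Psi(\mathbf y),\qquad\mathbb E[(|O|-k)_+]\le\Gamma\sqrt{k\Delta}.$$

**Proof** There are at most $k\Delta$ copies, and each step deletes at least one with probability at least $1/\Delta$. This bounds the number of steps.

*Number of centers.* Exactly $|F|$ pairs $(j,u)$ open a copy. Each live copy $i$ is deleted by exactly $|K_i|+(\Delta-|K_i|)=\Delta$ pairs. Hence $Z=|O|+|F|/\Delta$ is a bounded martingale, with initial value at most $k$.

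If $j\in K_i$, then either $i=j$ or some $F_x$ contains both. So one step deletes at most $\Gamma\Delta$ copies and changes $Z$ by at most $\Gamma$. At most $k\Delta$ steps change $Z$. By orthogonality of martingale increments, its final value $|O|$ has variance at most $k\Delta\Gamma^2$. This gives the second inequality.

*Cost.* Fix a state and a point $x$. Put $s=|F_x|/\Delta$ and $A_x=\sum_{i\in F_x}D(x,z_i)$. We sum the change of $\psi_x$ over all pairs $(j,u)$. Lowering $b_x$ cannot increase $\psi_x$, and neither can dropping a copy with $3D(x,z_i)>b_x$.

Opening $j\in F_x$ leaves $\psi_x\le D(x,z_j)$. Together these pairs contribute at most
$$A_x-|F_x|\psi_x=(1-3s)A_x-|F_x|(1-s)b_x.\tag{11}$$

Any other pair contributes at most $(b_x'-3D(x,z_i))/\Delta$ for each $i\in F_x$ that it deletes, where $b_x'$ is the new backup cost. Fix $i\in F_x$ and consider the $\Delta$ pairs that delete it. For the pair opening $K_i(\ell)$ with $\ell\le|F_x|$, bound this term by $\varphi(x,i,K_i(\ell))/\Delta$. For the other $\Delta-|F_x|$ pairs, bound it by $(b_x-3D(x,z_i))/\Delta$. Both bounds are nonnegative, so it does no harm to include pairs already counted in (11).

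The bounds of the second kind sum to $(1-s)(|F_x|b_x-3A_x)$. Adding (11), the total change of $\psi_x$ is at most
$$-2A_x+\frac1\Delta\sum_{i\in F_x}\sum_{\ell\le|F_x|}\varphi(x,i,K_i(\ell)).\tag{12}$$

Write $B_{xij}=B(x-z_i,z_j-z_i)$, and let $B_{xi}^{(\ell)}$ be the $\ell$-th smallest of these values over $j\in F_x$. When $K_i(\ell)$ is chosen, every $x\in P_{i,\ell}$ has an unlisted copy $j\in F_x$ with $B_{xij}\le B_{xi}^{(\ell)}$. Apply Lemma 8 to these proposals, with the origin at $z_i$. By the choice of $K_i(\ell)$,
$$\sum_{x\in P_{i,\ell}}w_x\varphi(x,i,K_i(\ell))\le\sum_{x\in P_{i,\ell}}w_xB_{xi}^{(\ell)}.$$
This also holds for $\ell=1$, where the left side is zero. Summed over $i$ and $\ell$, the right side becomes $\sum_xw_x\sum_{i,j\in F_x}B_{xij}$. Now
$$\sum_{i,j\in F_x}D(z_i,z_j)=2|F_x|A_x-2\Bigl\|\sum_{i\in F_x}(z_i-x)\Bigr\|^2\le2|F_x|A_x,$$
and so
$$\sum_{i,j\in F_x}B_{xij}\le\Bigl(-\frac16+\frac12+\frac53\Bigr)|F_x|A_x\le2\Delta A_x.$$
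Thus the weighted sum of (12) over $x$ is nonpositive, and the potential is a nonnegative supermartingale. When the chain stops, the potential equals $\sum_xw_xb_x$, which is at least $\widehat\Phi(O_0\cup O)$ by (10). ∎

### 3.5. Putting it together: proof of Theorem 1

We show that the output $\mathbf C$ is admissible and that
$$\mathbb E[\widehat\Phi(\mathbf C)]\le(3+O(\delta))\,\mathbb E[\widehat\Phi(\mathbf C^*)]+O(\eta)N.\tag{13}$$

*Large $k$.* Suppose $\Gamma^2\Delta\le\eta^2k$. In particular, $L\le N$ and $\eta k\ge1$. Lemmas 6, 7 and 9, together with (8), give (13) for $O_0\cup O$ in place of $\mathbf C$.

Let $m=|(O_0\cup O)\setminus\{o\}|\le|O|+2\eta k+1$. By Lemma 9, $\mathbb E[(m-k+1)_+]\le5\eta k$. Step 6 discards any given center with probability at most $(m-k+1)_+/k$. A point that loses its nearest center pays at most $w_xD(x,o)\le1$. So this step adds at most $5\eta N$ in expectation. The output contains $o$ and is admissible.

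*Small $k$.* Otherwise, find a set $\mathbf C'$ of at most $k$ sample points that minimizes $\widehat\Phi$. Output $\mathbf C'$ if it is admissible and $\widehat\Phi(\mathbf C')\le\widehat\Phi(\{o\})$. If not, output $\{o\}$.

A member of a cluster, drawn in proportion to weight and used as its center, has expected cost twice that of the weighted mean. Hence $\widehat\Phi(\mathbf C')\le2\widehat\Phi(\mathbf C^*)$. If $\widehat\Phi(\mathbf C')\le\widehat\Phi(\{o\})$, then
$$D(o,\mathbf C')\sum_{x\in P}w_x\le2\widehat\Phi(\{o\})+2\widehat\Phi(\mathbf C')\le4N.$$
The variables $Vw_x/n$ lie in $[0,1]$ and have mean $1/2$. So $\sum_{x\in P}w_x\ge Nn/(4V)$ except with probability $e^{-N/8}\le\eta$. On this event such a $\mathbf C'$ is admissible, and the output costs at most $\widehat\Phi(\mathbf C')$. The output always costs at most $N$, so (13) follows.

In both cases, Lemma 5 and (4) give
$$\mathbb E[\Phi_{\mathbf C}(\mathcal X)\mid o]\le(3+O(\delta))\Phi_{\rm OPT}+O(\delta)k^{-\gamma}V.$$
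Averaging over $o$ with (3) proves the cost bound, by the choice of $\delta$.

**Complexity of the algorithm:** Step 1 makes the only pass. With the alias method it takes time $O(nd+Nd)$.

Step 3 uses Theorem 3 with $\sigma=1/(2+3\delta)<1/2$. The number of radii is a moderate multiple of $\log(2n)$. For each radius, each point belongs to a moderate number of structures and makes a moderate number of queries. The expected time is therefore a moderate multiple of $dk^{1+\sigma+o(1)}\log(2n)$.

Step 4 takes a moderate multiple of $dk$. Indeed, $T$ is moderate, and subgradients and projections are computed by sorting.

In Step 5 the deletion lists are computed only when needed. A transition $(j,u)$ needs $K_i$ only for $i=j$ and for the copies that share a set $F_x$ with $j$. There are at most $\Gamma\Delta$ such lists, and each takes time $O(d\Gamma^2\Delta^2)$. By Lemma 9, Steps 5 and 6 take a moderate multiple of $dk$ in expectation.

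Put $\kappa=(1/2-\sigma)/2$. Choose $\gamma>0$ so small that $N=O(k^{3/2})$, Steps 3–6 take expected time $O(dk^{3/2-\kappa}\log(2n))$, and $\Gamma^2\Delta/\eta^2=O(\sqrt k)$. By the last condition, Step 2 applies only when $k$ and $N$ are bounded in terms of $\epsilon$, and it then takes time $O(d)$. Finally, $k^{3/2-\kappa}\log(2n)$ is $O(k^{3/2})$ if $n\le k^2$, and $O(n)$ otherwise. The total is $O(nd+k^{3/2}d)$. ∎

## 4. Application of the results to Euclidean k-means

**Proof of Theorem 2** Use ordinary means in place of Fisher-means, and let the minimum in $S(A)$ range over $\mathbb R^d$. The factor $\frac12$ in $\Phi$ only rescales the statement. Unit norms were used in three places.

1. In (3). Now $\mathbb E[V]$ is twice the sum of squared distances to the mean.
2. In Lemma 4. The mean of $t$ weighted draws has expected cost $(1+1/t)S(A)$.
3. In Case 2 of Lemma 7. Now $\pi(A)S(A)=\frac12\sum_{x,y\in A}w_x\pi_yD(x,y)$, and likewise for $Q$. So the bracket equals $S(Q)$ exactly.

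The rest of the proof is unchanged. ∎

## 5. Concluding Remarks

For fixed accuracy, one pass and $O(k^{3/2}d)$ further time suffice for ratio $3+\epsilon$, with an additive error that decreases polynomially in $k$. The result is theoretical: the constants are too large for practical use, and we report no experiments. We leave open whether the additive term can be removed within the same time, and whether the dependence on $\epsilon$ can be made practical.
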